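# BLUR LEAKAGE RAISES THE GENERIC RANK LIMITS OF BLOCK-WISE TUCKER HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block-wise Tucker methods for hyperspectral super-resolution cut both observations into blocks and fuse each pair separately. The blur, however, crosses the cuts. We ask what this leaked signal is worth.

We consider noiseless data, generic blocks of multilinear ranks $(n,n,R)$, and a known separable blur satisfying a rank condition, which truncated Gaussians meet for all but finitely many widths. Suppose that a block corresponds to $m\times m$ hyperspectral pixels and is blurred onto $f\times f$ of them. When $R$ exceeds the number $K_M$ of multispectral bands, separate fusion requires $n\le m$. We prove that the limit for joint fusion is $n\le f$, provided that $R<m^2$ and that the number of hyperspectral bands exceeds a bound independent of the image size. Small blocks can thus be recovered at full spatial rank, even in pansharpening. For them, we determine the number of bands needed on large images to within $R-K_M$. For large blocks with $n=f$ and moderate $R$, we determine it exactly and attain it with an SVD-based algorithm.

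## 1. INTRODUCTION

Hyperspectral super-resolution (HSR) estimates a super-resolution image (SRI) from two degraded versions of it. The hyperspectral image (HSI) keeps all $K$ bands on a coarse grid. The multispectral image (MSI) keeps the fine grid but has only $K_M$ bands.

Exact recovery has been proved for CP models [2], Tucker models [4] and block-term models [5]. A generic Tucker tensor can be recovered only if its spectral rank is at most $K_M$ or its spatial ranks are at most the HSI dimensions [4, Theorem V.4]. Small regions of a scene tend to have low rank [8], so several methods cut the images into blocks and fuse them one at a time [3, 4]. Prévost, Chainais and Boyer [1] use this device to relax the rank conditions of an algorithm designed to exploit the low-resolution information in the data.

Cutting leaves some of that information unused. When the blur is wider than the sampling step, each block also contributes to the HSI pixels of its neighbours. Separate fusion treats this contribution as model error. To our knowledge, its effect on recoverability has not been studied.

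We show that leakage allows generic recovery when every block violates both of the above rank conditions. Adjacent blocks have different spectral subspaces, so their contributions to a shared pixel can be separated. One HSI pixel then serves several blocks at once.

Let the blocks have side $s$ in the SRI, side $m$ in the HSI, and side $f=m+\ell$ after blurring. Let their ranks be $(n,n,R)$, with $m<n\le s$ and $R>K_M$. For noiseless generic data and a known regular blur (Section 2.1), we prove the following.

- Some fixed number of bands gives recovery at all image sizes if and only if $n\le f$ and $R<m^2$.
- If moreover $m$ divides $n$, as it does at full spatial rank, the counting bound $(K-K_M)(m^2-R)\ge(R-K_M)(n^2-R)$ is attained to within $R-K_M$ bands.
- If $n=f$, $\ell<m$, $R\le(m-\ell)^2$ and there are at least $2\times2$ blocks, recovery holds if and only if $K-K_M\ge4(R-K_M)$. An algorithm with cost linear in the number of blocks achieves it.

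For example, take the blur length, downsampling ratio and 173 bands used in [1], with a single panchromatic band. Generic $8\times8$ blocks of full spatial rank are then recoverable at all image sizes exactly when $R\le12$. The conditions of [1] allow ranks $(4,4,1)$.

Section 2 presents the model and the algorithm. Section 3 contains the recovery analysis. Section 4 evaluates the thresholds on concrete formats.

**Notation.** We follow [1]. The symbol $\boxtimes$ is the Kronecker product, $\bullet_p$ is the mode-$p$ product, and $[\![\mathcal G;\mathbf U,\mathbf V,\mathbf W]\!]=\mathcal G\bullet_1\mathbf U\bullet_2\mathbf V\bullet_3\mathbf W$. The unfolding $\mathbf Y^{(p)}$ has one column per index of mode $p$. The matrix $\mathrm{tSVD}_n(\mathbf X)$ holds $n$ leading right singular vectors of $\mathbf X$. Spatial indices start at $0$, and $[a,b)$ is an interval of integers.

## 2. BLOCK-WISE HYPERSPECTRAL SUPER-RESOLUTION

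### 2.1. Problem statement and observation model

Let $d\ge2$ be the downsampling ratio and let $s=md$. The SRI $\mathcal Y\in\mathbb R^{Ls\times Ls\times K}$ is observed through

$$\mathcal Y_H=\mathcal Y\bullet_1\mathbf P\bullet_2\mathbf P,\qquad \mathcal Y_M=\mathcal Y\bullet_3\mathbf P_3. \tag{1}$$

Both matrices are known, and $\mathbf P_3\in\mathbb R^{K_M\times K}$ has full row rank $K_M\ge1$. The blur kernel is $h_0,\dots,h_{q-1}$, with $q\ge d$ and $h_t=0$ for other $t$. For a sampling phase $e\in[0,d)$, we set

$$P_{a,x}=h_{da+e-x},\qquad a\in[0,Lm+\ell),\quad x\in[0,Ls),\qquad \ell=\Big\lceil\frac{q-1-e}{d}\Big\rceil .$$

The HSI thus contains every sample that sees the scene. Remark 3.5 discusses other boundary conventions.

We cut $\mathcal Y$ into blocks $\mathcal Y_b\in\mathbb R^{s\times s\times K}$, indexed by $b\in[0,L)^2$, and assume that

$$\mathcal Y_b=[\![\mathcal G_b;\mathbf U_b,\mathbf V_b,\mathbf W_b]\!],\qquad \mathcal G_b\in\mathbb R^{n\times n\times R}, \tag{2}$$

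with $n\le s$ and $R\le\min(n^2,K)$. The two spatial ranks are equal, as in the experiments of [1]. For $n=s$, only the spectral rank is constrained.

A *competitor* is any tensor of the form (2) with the same observations as $\mathcal Y$. The SRI is *recoverable* if it is its only competitor. A property holds *generically* if it holds for Lebesgue-almost all cores and factors. It then holds with probability 1 under any absolutely continuous distribution.

Put $f=m+\ell$, and define $\mathbf H\in\mathbb R^{f\times s}$ by $H_{a,x}=h_{da+e-x}$. Block $b$ adds $\mathcal Y_b\bullet_1\mathbf H\bullet_2\mathbf H$ to the HSI on its *footprint*

$$\Phi_b=mb+[0,f)^2 .$$

Adjacent footprints overlap when $\ell>0$. We call the blur *regular* if any $\min(s,f)$ consecutive rows of $\mathbf H$ are linearly independent.

**Lemma 2.1.** *Fix $m,d,q,e$. The truncated Gaussian kernel $h_t=\exp\big(-(t-\frac{q-1}{2})^2/(2\sigma^2)\big)$, $t\in[0,q)$, is regular for all but finitely many $\sigma>0$. It is regular for every rational $\sigma>0$.*

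*Proof.* Let $\nu=\min(s,f)$ and consider rows $a_0,\dots,a_0+\nu-1$. Row $a$ is nonzero in the columns $x\in[0,s)$ with $\lambda_a\le x\le da+e$, where $\lambda_a=da+e-q+1\le s-1$. The columns $x_i=\max(i,\lambda_{a_0+i})$, $i\in[0,\nu)$, are strictly increasing. They give a square submatrix with nonzero diagonal.

Put $\gamma=\exp(-1/(8\sigma^2))$ and $c_a=2(da+e)-q+1$. Each nonzero entry of $\mathbf H$ equals $\gamma^{(c_a-2x)^2}$, so the determinant of the submatrix is an integer polynomial in $\gamma$. By the strict rearrangement inequality, the diagonal gives the only term of lowest degree. The polynomial is therefore nonzero. For rational $\sigma$, the number $\gamma$ is transcendental by the Hermite–Lindemann theorem, so it is not a root. □

### 2.2. State of the art and its limitations

The block methods of [1, 3, 4] estimate $\mathcal Y_b$ from the MSI block $\mathcal Y_{M,b}$ and from $m\times m$ HSI pixels. The conditions of [1] then read $n\le m$ and $R\le K_M$. We study the opposite regime,

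$$n>m\quad\text{and}\quad R>K_M. \tag{3}$$

No method that uses only these data can succeed under (3). Indeed, some nonzero $\mathbf u\in\operatorname{span}\mathbf U_b$ is annihilated by the $m$ relevant rows of $\mathbf H$, and some nonzero $\mathbf w\in\operatorname{span}\mathbf W_b$ is annihilated by $\mathbf P_3$. Adding the outer product $\mathbf u\circ\mathbf v\circ\mathbf w$, with $\mathbf v\in\operatorname{span}\mathbf V_b$, leaves those data unchanged. This is the obstruction of [4, Theorem V.1].

Other guarantees do not cover (3) on large images.

- The matrix analyses [6, 7] rely on HSI pixels that contain at most $K_M$ materials.
- Model (2) is a block-term decomposition with $L^2$ terms. The uniqueness theorem [5, Theorem 3.2] concerns dense generic factors, and it would require $L^2n\le Ls$.
- The unfolded HSI is a product of two matrices, one of which has known support. Such products are studied in [9, 10], and their local rigidity in [11]. The classical criterion [9] needs all the spectra to be independent, that is, $K\ge L^2R$.

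Our bounds on $K$ do not depend on $L$. The general idea that a wide point spread function can encode sub-pixel detail is known in computational imaging [12].

### 2.3. Proposed approach

Let $\mathbf y_a\in\mathbb R^K$ be the HSI spectrum at pixel $a$, and let $\mathbf y_{a,b}$ be the contribution of block $b$ to it. Blurring the MSI block alone gives $\mathcal Y_{M,b}\bullet_1\mathbf H\bullet_2\mathbf H$ on $\Phi_b$. Call its spectrum at $a$ $\mathbf z_{a,b}$. Then

$$\sum_{b:\,a\in\Phi_b}\mathbf y_{a,b}=\mathbf y_a,\qquad \mathbf P_3\mathbf y_{a,b}=\mathbf z_{a,b},\qquad \mathbf y_{a,b}\in\operatorname{span}\mathbf W_b. \tag{4}$$

This is a small linear system once the spectral subspaces are known.

For a set $\Omega$ of HSI pixels, let $S(\Omega)$ be the span of their spectra. We estimate $\operatorname{span}\mathbf W_b$ by intersecting two such spans, a device from dictionary learning [13]. We use one of two choices of patches:

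- *corners:* $\Omega_b^-=mb+[0,m)^2$ and $\Omega_b^+=mb+[\ell,f)^2$;
- *centre,* when $\ell<m$: $\Omega_b^-=\Omega_b^+=mb+[\ell,m)^2$.

**Algorithm 1: Fusion with separation of the leakage**

**input:** $\mathcal Y_H$, $\mathcal Y_M$, $\mathbf H$, $\mathbf P_3$, $n$, patches $\Omega_b^\pm$. **output:** $\widehat{\mathcal Y}$.

1. For each $b$, set $\widehat{\mathbf U}_b\leftarrow\mathrm{tSVD}_n(\mathbf Y_{M,b}^{(1)})$ and $\widehat{\mathbf V}_b\leftarrow\mathrm{tSVD}_n(\mathbf Y_{M,b}^{(2)})$.
2. For each $b$, let $\widehat{\mathbf W}_b$ be a basis of $S(\Omega_b^-)\cap S(\Omega_b^+)$.
3. For each $a$, solve (4) with $\widehat{\mathbf W}_b$ in place of $\mathbf W_b$. Store the vectors $\mathbf y_{a,b}$, $a\in\Phi_b$, in $\mathcal C_b\in\mathbb R^{f\times f\times K}$.
4. For each $b$, set $\widehat{\mathcal Y}_b\leftarrow\mathcal C_b\bullet_1\widehat{\mathbf U}_b(\mathbf H\widehat{\mathbf U}_b)^\dagger\bullet_2\widehat{\mathbf V}_b(\mathbf H\widehat{\mathbf V}_b)^\dagger$.

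Step 4 applies the lifting matrices of [1] to the whole footprint. All SVDs and linear systems have sizes independent of $L$, so the cost is linear in the number of blocks.

## 3. RECOVERABILITY OF THE BLOCK-WISE MODEL

### 3.1. Deterministic recovery

Let $N_b=\operatorname{span}\mathbf W_b\cap\ker\mathbf P_3$. These are the spectra of block $b$ that the MSI cannot see.

**Theorem 3.1.** *Let the factors in (2) have full column rank. Consider the following conditions.*

*(A) The matrices $\mathbf H\mathbf U_b$ and $\mathbf H\mathbf V_b$ have rank $n$ for every $b$.*

*(B) For every HSI pixel $a$, the sum of the spaces $N_b$ with $a\in\Phi_b$ is direct.*

*If (A) and (B) hold, then $\mathcal Y$ is the only competitor with these factors. Algorithm 1 returns it whenever Steps 1 and 2 return the true spans.*

*Conversely, let $R>K_M$. If (A) fails, or if $n=f$ and (B) fails, then there are infinitely many competitors.*

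*Proof.* Two solutions of (4) differ by vectors of the spaces $N_b$ that sum to zero. Under (B), the data therefore determine $\mathcal C_b=\mathcal Y_b\bullet_1\mathbf H\bullet_2\mathbf H$. Under (A), the matrix $\mathbf U_b(\mathbf H\mathbf U_b)^\dagger\mathbf H$ is the identity on $\operatorname{span}\mathbf U_b$, whichever basis is used. The same holds for $\mathbf V_b$, so Step 4 gives $\mathcal Y_b$.

Now let $R>K_M$, so that every $N_b$ is nonzero. Suppose that $\mathbf H\mathbf u=\mathbf 0$ for a nonzero $\mathbf u\in\operatorname{span}\mathbf U_b$. Take nonzero $\mathbf v\in\operatorname{span}\mathbf V_b$ and $\mathbf w\in N_b$. Adding any multiple of $\mathbf u\circ\mathbf v\circ\mathbf w$ to $\mathcal Y_b$ gives a competitor. The case of $\mathbf H\mathbf V_b$ is symmetric.

Finally, suppose that (A) holds, that $n=f$, and that (B) fails at $a$. Choose $\mathbf w_b\in N_b$, for the blocks with $a\in\Phi_b$, not all zero and summing to zero. The matrices $\mathbf H\mathbf U_b$ and $\mathbf H\mathbf V_b$ are invertible. Hence there are $\mathbf u_b\in\operatorname{span}\mathbf U_b$ and $\mathbf v_b\in\operatorname{span}\mathbf V_b$ such that $\mathbf H\mathbf u_b\circ\mathbf H\mathbf v_b$, placed on $\Phi_b$, is the indicator of $a$. Adding $t\,\mathbf u_b\circ\mathbf v_b\circ\mathbf w_b$ to each of these blocks gives a competitor for every real $t$. □

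### 3.2. Generic recovery

From now on, we write

$$K'=K-K_M,\qquad r=R-K_M,\qquad k=\lceil n/m\rceil .$$

When $R<m^2$, we also put

$$g=\frac{n^2-R}{m^2-R},\qquad p=\begin{cases}\lceil g\rceil&\text{if }m\text{ divides }n,\\ \text{the least prime}\ge\max(g,k^2)&\text{otherwise.}\end{cases} \tag{5}$$

If $m$ divides $n$, then $g\ge k^2$. Thus $p\ge\max(g,k^2)$ in both cases.

**Theorem 3.2.** *Assume (1), (2), (3) and a regular blur.*

*(a) If $n\le f$, $R<m^2$ and $K'>pr$, then the SRI is generically recoverable for every $L$.*

*(b) Suppose that the SRI is generically recoverable for infinitely many $L$. Then $n\le f$, $R<m^2$ and $K'\ge gr$. If $n=f$, then also $K'\ge k^2r$. If $n=f=km$, then also $K'\ge(k^2+1)r$.*

When $m$ divides $n$, the least values of $K$ allowed by (a) and by (b) differ by at most $r$. They differ by one if in addition $g$ is an integer, or if $n=f$ and $k^2R\le m^2$. In the latter case $\lceil g\rceil=k^2+1$, so the rounding in (5) cannot be dropped in general.

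To prove (a), we colour the blocks with $p$ colours. We show that the blocks of any one colour can use $n^2$ HSI pixels each, while all other blocks keep $R$ pixels each. Define

$$\chi(i,j)=i+kj \bmod p,\qquad Q_b=mb+[0,n)^2 .$$

The colouring $\chi$ is a modular form of helical indexing [14].

**Lemma 3.3.** *Let $n>m$ and $R<m^2$. For every $c\in\mathbb Z_p$, there are pairwise disjoint sets $T_b\subseteq Q_b$, $b\in\mathbb Z^2$, such that $T_b=Q_b$ if $\chi(b)=c$, and $|T_b|=R$ otherwise.*

*Proof.* Write each pixel as $m\beta+(u,v)$, with $\beta\in\mathbb Z^2$ and $u,v\in[0,m)$. Call $(u,v,\chi(\beta))$ its *type*. Let $k_u=\lceil(n-u)/m\rceil$, so that $1\le k_u\le k$ and $\sum_uk_u=n$. The set

$$F_{uv}=\{i+kj:\ i\in[0,k_u),\ j\in[0,k_v)\}\subseteq\mathbb Z_p$$

has $k_uk_v$ elements, because $p\ge k^2$. The pixels of $Q_b$ therefore have distinct types. If $\chi(b)=t$, these types form the set

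$$\Gamma(t)=\{(u,v,z):\ u,v\in[0,m),\ z\in t+F_{uv}\}.$$

For every nonempty $C\subseteq\mathbb Z_p$, we have

$$|C+F_{uv}|\ge\min(p,\ |C|+k_uk_v-1).$$

For prime $p$, this is the Cauchy–Davenport theorem [15]. If $m$ divides $n$, then $F_{uv}=[0,k^2)$, and it follows by iterating $|C+\{0,1\}|\ge\min(p,|C|+1)$. Consequently,

$$\Big|\bigcup_{t\in C}\Gamma(t)\Big|\ge\varphi(|C|),\qquad \varphi(x)=\sum_{u,v}\min(p,\ x+k_uk_v-1).$$

The function $\varphi$ is concave, and $\varphi(1)=n^2$. Since $p\ge g$, we also have $\varphi(p)=m^2p\ge n^2+(p-1)R$. Hence $\varphi(x)\ge n^2+(x-1)R$ for $1\le x\le p$.

Take $n^2$ copies of the colour $c$ and $R$ copies of every other colour, and join each copy of $t$ to the types in $\Gamma(t)$. Since $R\le n^2$, the last inequality verifies the condition of Hall's marriage theorem. We obtain disjoint sets $\Theta_t\subseteq\Gamma(t)$, with $|\Theta_c|=n^2$ and $|\Theta_t|=R$ for $t\ne c$.

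Let $T_b$ consist of the pixels of $Q_b$ whose type lies in $\Theta_{\chi(b)}$. Blocks of different colours receive disjoint sets. Suppose that $b$ and $b'$ have the same colour and that $Q_b$ meets $Q_{b'}$. Then $b-b'=(i,j)$ with $|i|,|j|<k$. The integer $i+kj$ is a multiple of $p$, and its absolute value is less than $k^2\le p$. It is therefore zero, which forces $b=b'$. □

*Proof of Theorem 3.2.* **Reduction.** After a change of spectral basis, we may assume that $\mathbf P_3=[\mathbf I\ \ \mathbf 0]$. The first band of $\mathcal Y_{M,b}$ has the form $\mathbf U_b\mathbf S_b\mathbf V_b^{\mathsf T}$, where $\mathbf S_b$ is generically invertible. Every competitor therefore has the same spatial spans as $\mathcal Y$.

The third unfoldings of its blocks are then $(\mathbf V_b\boxtimes\mathbf U_b)\widehat{\mathbf Z}_b$, with $\widehat{\mathbf Z}_b\in\mathbb R^{n^2\times K}$ of rank at most $R$. The true SRI corresponds to $\mathbf Z_b=\mathbf A_b\mathbf W_b^{\mathsf T}$, where $\mathbf A_b=\mathbf G_b^{(3)}$.

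Let $\mathbf B_b$ have one row per HSI pixel, with $\mathbf H\mathbf V_b\boxtimes\mathbf H\mathbf U_b$ on $\Phi_b$ and zeros elsewhere. The observations are equivalent to the value of the linear map

$$\Psi\big((\mathbf Z_b)_b\big)=\Big(\text{the first }K_M\text{ columns of each }\mathbf Z_b,\ \ \sum_b\mathbf B_b\mathbf Z_b\Big). \tag{6}$$

**Part (a), step 1: independence.** For a colour $c$, let $\mathbf M_c$ be the concatenation of the matrices $\mathbf B_b$ with $\chi(b)=c$ and the matrices $\mathbf B_b\mathbf A_b$ with $\chi(b)\ne c$. We claim that $\mathbf M_c$ generically has full column rank. Its minors are polynomials in the parameters, so one example suffices.

Since $n\le\min(s,f)$, regularity gives a matrix $\mathbf U$ such that the first $n$ rows of $\mathbf H\mathbf U$ form $\mathbf I_n$. Take $\mathbf U_b=\mathbf V_b=\mathbf U$, and order the pixels lexicographically. Column $(x,y)$ of $\mathbf B_b$ then has its first nonzero entry at the pixel $mb+(x,y)$.

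For $\chi(b)\ne c$, let $\mathbf A_b$ select the columns corresponding to the set $T_b$ of Lemma 3.3. The columns of $\mathbf M_c$ now have distinct first nonzero positions, so they are independent. This proves the claim.

Fix generic $\mathbf U_b,\mathbf V_b$. By Fubini's theorem, it remains to prove recoverability for almost all $\mathbf A_b,\mathbf W_b$.

**Step 2: finitely many candidates.** Keep only the first $K_0=K_M+pr<K$ bands. Let $\mathscr V$ be the irreducible variety of $L^2$-tuples of complex $n^2\times K_0$ matrices of rank at most $R$.

Split the last $pr$ of these bands into sets $J_c$ of size $r$, one per colour. Let $\mathbf E_b\in\mathbb R^{K_0\times R}$ consist of the coordinate vectors of the first $K_M$ bands and of $J_{\chi(b)}$. For generic $\mathbf A_b$, the tuple $(\mathbf A_b\mathbf E_b^{\mathsf T})_b$ is a smooth point of $\mathscr V$. Its tangent vectors have the form

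$$\boldsymbol\Delta_b=\dot{\mathbf A}_b\mathbf E_b^{\mathsf T}+\mathbf A_b\dot{\mathbf E}_b^{\mathsf T}.$$

Suppose that $\Psi(\boldsymbol\Delta)=0$. The first $K_M$ columns of each $\boldsymbol\Delta_b$ vanish. Take a band in $J_c$, and let $\boldsymbol\delta_b$ be the corresponding column of $\boldsymbol\Delta_b$. We have $\sum_b\mathbf B_b\boldsymbol\delta_b=\mathbf 0$, and $\boldsymbol\delta_b\in\operatorname{span}\mathbf A_b$ whenever $\chi(b)\ne c$. Step 1 gives $\boldsymbol\delta_b=\mathbf 0$ for all $b$.

Thus $\Psi$ is injective on this tangent space, and the Zariski closure of $\Psi(\mathscr V)$ has dimension $\dim\mathscr V$. A dominant morphism between irreducible varieties of equal dimension has finite fibres over a nonempty Zariski open set [16]. Moreover, the tuples with a block of rank less than $R$ form a closed set of smaller dimension, so their image is not dense.

It follows that, outside a proper closed subset of $\mathscr V$, the fibre through a point is finite and contains only tuples whose blocks all have rank $R$. The real parameters that map into the exceptional subset satisfy a nontrivial polynomial equation. They form a null set.

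**Step 3: one more band.** We pass from finiteness to uniqueness with additional data, as is done in matrix completion [17]. Fix generic $\mathbf A_b$ and generic values of the first $K_0$ rows of each $\mathbf W_b$. By Step 1, the space

$$X=\sum_b\operatorname{span}(\mathbf B_b\mathbf A_b)$$

has dimension $L^2R$. Each real point $\widehat{\mathbf Z}$ of the finite fibre defines a space $\widehat X=\sum_b\operatorname{span}(\mathbf B_b\widehat{\mathbf Z}_b)$ of dimension at most $L^2R$. If $\widehat X\ne X$, then $\widehat X\cap X$ is a proper subspace of $X$.

The next band of the HSI is $\sum_b\mathbf B_b\mathbf A_b\mathbf w_b$, where $\mathbf w_b^{\mathsf T}$ is the next row of $\mathbf W_b$. As these rows vary, the band ranges over all of $X$. For almost all choices, it lies in none of the finitely many spaces $\widehat X\ne X$.

Now take a competitor $\widehat{\mathbf Z}$ with all $K$ bands. Its truncation to $K_0$ bands lies in the fibre. The truncated blocks already have rank $R$, so they span the same spaces as the full blocks. The next HSI band therefore lies in $\widehat X$, and we conclude that $\widehat X=X$.

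Hence $\mathbf B_b\mathbf z\in X$ for every column $\mathbf z$ of $\widehat{\mathbf Z}_b$. Since $\mathbf M_{\chi(b)}$ has full column rank, $\mathbf z\in\operatorname{span}\mathbf A_b$. We may thus write $\widehat{\mathbf Z}_b-\mathbf Z_b=\mathbf A_b\mathbf D_b$. Equality of the HSIs gives $\sum_b\mathbf B_b\mathbf A_b\mathbf D_b=\mathbf 0$, so every $\mathbf D_b$ vanishes. This proves (a).

**Part (b).** If $n>f$, condition (A) fails, and Theorem 3.1 excludes recovery. Let $n=f$ and $L\ge k$. The pixel $((k-1)m,(k-1)m)$ lies in $k^2$ footprints. Each $N_b$ has dimension at least $r$, and $\ker\mathbf P_3$ has dimension $K'$. Condition (B) is necessary, so $K'\ge k^2r$.

For the other bounds, we count dimensions. Consider the real $\nu\times K'$ matrices that have rank at most $\rho$ modulo a given $\mu$-dimensional subspace of $\mathbb R^\nu$. If $\rho\le K'$ and $\mu+\rho\le\nu$, they form an algebraic set of dimension

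$$(\mu+\rho)K'+\rho(\nu-\mu-\rho). \tag{7}$$

On the manifold of tuples of rank-$R$ matrices, the differential of (6) has locally constant rank near almost every point. If it is not injective at such a point, the constant rank theorem gives a continuum of competitors. Generic recoverability therefore makes (6) an immersion at a generic point.

Fix the first $K_M$ columns of each block at that point. By (7), the remaining columns range over a submanifold of dimension $L^2\big(RK'+r(n^2-R)\big)$. Its image, formed by the last $K'$ bands of the HSI, must have the same dimension.

This image lies in a space of dimension $(Lm+\ell)^2K'$. Dividing by $L^2$ and letting $L\to\infty$ gives

$$r(n^2-R)\le K'(m^2-R).$$

Since $n>m$ and $R\le n^2$, this forces $R<m^2$ and $K'\ge gr$.

Finally, let $n=f=km$ and put $D=k^2$. If $DR\ge m^2$, then $g\ge D+1$ and we are done. Otherwise, cut the HSI into $(L+k-1)^2$ cells of $m\times m$ pixels. Each cell meets at most $D$ footprints.

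On a cell, the fixed columns of these blocks span at most $DK_M$ dimensions. Enlarge this span to dimension $DK_M$ if needed. Modulo that subspace, the last $K'$ bands of the cell have rank at most $Dr$, and we already know that $Dr\le K'$. Applying (7) to each cell and letting $L\to\infty$ gives

$$RK'+r(Dm^2-R)\le DRK'+Dr(m^2-DR).$$

This simplifies to $(D^2-1)r\le(D-1)K'$, that is, $K'\ge(D+1)r$. □

We next give two ranges in which Algorithm 1 performs the recovery.

**Theorem 3.4.** *Assume (1), (2), (3), a regular blur and $n\le f$. Let $\kappa=\lceil f/m\rceil$.*

*(a) If $\kappa^2R\le m^2$ and $K\ge(2\kappa^2-1)R$, then Algorithm 1 with corner patches generically returns $\mathcal Y$.*

*(b) Let $\ell<m$ and $R\le(m-\ell)^2$. If $K'\ge4r$, then generically $\mathcal Y$ is recoverable and Algorithm 1 with centre patches returns it. If $n=f$ and $L\ge2$, the condition $K'\ge4r$ is also necessary.*

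*Proof.* Generically, Step 1 of the algorithm is correct by the reduction above, and (A) holds by regularity.

Each patch $\Omega$ of block $b$ is a square of side $\nu\le m<n$. By regularity, the restriction of $\mathbf B_b$ to $\Omega$ generically has full row rank. Let $\mathbf X_{b'}$ be the restriction of $\mathbf B_{b'}\mathbf A_{b'}$ to $\Omega$. The unfolded patch is $\sum_{b'}\mathbf X_{b'}\mathbf W_{b'}^{\mathsf T}$. Given all other blocks, $\mathbf X_b$ is a generic $\nu^2\times R$ matrix.

(a) Only blocks in $b-[0,\kappa)^2$ contribute to $\Omega_b^-$, and only blocks in $b+[0,\kappa)^2$ contribute to $\Omega_b^+$. On either patch, the matrices $\mathbf X_{b'}$ with $b'\ne b$ span at most $(\kappa^2-1)R\le m^2-R$ dimensions. Generically, some matrix $\boldsymbol\Lambda$ thus satisfies $\boldsymbol\Lambda\mathbf X_b=\mathbf I$ and $\boldsymbol\Lambda\mathbf X_{b'}=\mathbf 0$ for $b'\ne b$. Hence

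$$\operatorname{span}\mathbf W_b\subseteq S(\Omega_b^\pm)\subseteq\sum_{b'\in b\pm[0,\kappa)^2}\operatorname{span}\mathbf W_{b'} .$$

The two index sets share only $b$, and together they contain at most $2\kappa^2-1$ blocks. The bound on $K$ makes the spectral subspaces of these blocks generically independent. Step 2 therefore returns $\operatorname{span}\mathbf W_b$. A pixel lies in at most $\kappa^2$ footprints, so (B) also holds generically. Theorem 3.1 concludes.

(b) Only block $b$ contributes to its centre patch, and $\mathbf X_b$ generically has rank $R$. Thus $S(\Omega_b^\pm)=\operatorname{span}\mathbf W_b$, and every competitor has this spectral span.

A pixel lies in at most four footprints. Injectivity of system (4), written in the coordinates of the matrices $\mathbf W_b$, is a Zariski open condition. Take $\mathbf P_3=[\mathbf I\ \ \mathbf 0]$. The condition holds when the matrices involved consist of the first $K_M$ coordinate vectors and of disjoint sets of $r$ further ones. This choice is possible because $K'\ge4r$. So (B) holds generically, and Theorem 3.1 gives recovery.

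If $L\ge2$, the pixel $(m,m)$ lies in four footprints, so (B) fails when $K'<4r$. For $n=f$, the converse in Theorem 3.1 then applies. □

**Remark 3.5 (boundary).** The gain does not come from the $\ell$ extra rows of $\mathbf P$. Algorithm 1 is local, so under any boundary convention it still recovers the blocks that lie far enough from the border.

If $s\ge f$, Theorem 3.2(a) also holds for circular convolution with exactly $Lm$ rows, provided that $p$ divides $L$ and $f\le Lm$. Indeed, the sets $T_b$ are periodic and descend to the torus. In Step 1 of the proof, one can choose $\mathbf H\mathbf U=[\mathbf I_n\ \ \mathbf 0]^{\mathsf T}$, so that the columns of $\mathbf M_c$ are distinct unit vectors. The rest of the proof is unchanged.

**Remark 3.6 (noise and shared spectra).** These results concern exact data. Take unit vectors $\mathbf u\in\operatorname{span}\mathbf U_b$, $\mathbf v\in\operatorname{span}\mathbf V_b$ and $\mathbf w\in N_b$. Adding $\mathbf u\circ\mathbf v\circ\mathbf w$ changes the SRI by $1$ in norm, but changes the data by only $\|\mathbf H\mathbf u\|\,\|\mathbf H\mathbf v\|$. An ill-conditioned $\mathbf H$ can therefore force any method to amplify noise.

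Variation of the spectra between blocks is also essential. If $n=f>m$ and two adjacent blocks share a nonzero spectrum in $\ker\mathbf P_3$, then (B) fails and the SRI is not recoverable.

## 4. EXAMPLES

This section evaluates the theorems and reports no simulations. We take $d=2$, $q=9$ and $K=173$, as for the Lockwood data in [1], with a regular kernel. Then $\ell=4$ for either sampling phase. Table 1 gives the largest $R$ for which generic recovery holds for every $L$, at the largest possible spatial rank $n=\min(s,f)$.

| Block side $s$ | Ranks allowed in [1] | $n$ | Largest $R$, $K_M=4$ | Largest $R$, $K_M=1$ |
|---|---|---|---|---|
| 6 | $(3,3,K_M)$ | 6 (full) | 8 | 7 |
| 8 | $(4,4,K_M)$ | 8 (full) | 13 | 12 |
| 22 | $(11,11,K_M)$ | 15 | 46 | 44 |
| 44 | $(22,22,K_M)$ | 26 | 46 | 44 |

**Table 1.** Exact generic rank limits in regime (3).

### 4.1. HSI-MSI fusion

The last two rows are the $[4,4]$ and $[2,2]$ splittings of the $88\times88$ image in [1]. With $K_M=4$, the condition of Theorem 3.4(b) reads $169\ge4(R-4)$, or $R\le46$. This is below $(m-\ell)^2$ in both rows, so Algorithm 1 attains the limit. With a non-overlapping blur ($\ell=0$), Theorem 3.1 excludes recovery for every entry of the table.

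### 4.2. Pansharpening

Let $K_M=1$ and $s=n=f=8$. For $R=12$, we have $p=13$ and $pr=143<172=K'$, so recovery holds. For $R=13$, we have $gr=17\cdot12=204>172$, so it fails on large images. Theorem 3.4(a) guarantees Algorithm 1 for $2\le R\le4$.

The invertibility of $\mathbf H$ can be checked by hand for the flat kernel $h_t=1$ with $e=0$. Let $\Sigma_j$ be the sum of the first $j$ entries of a vector of length 8. The eight rows of $\mathbf H$ return

$$\Sigma_1,\ \Sigma_3,\ \Sigma_5,\ \Sigma_7,\ \Sigma_8,\ \Sigma_8-\Sigma_2,\ \Sigma_8-\Sigma_4,\ \Sigma_8-\Sigma_6 .$$

Every entry of the vector is a signed sum of at most three of these samples. Separate fusion assigns only four of the eight to the block.

## 5. CONCLUSION

We studied the signal that a blur carries across the cuts of a block-wise Tucker model. For noiseless generic data, a regular blur, $K_M<R<m^2$ and enough bands, it raises the spatial rank limit from $m$ to $\min(s,m+\ell)$. The number of bands required does not grow with the image. On large images, it matches the counting bound up to rounding when $m$ divides $n$.

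Algorithm 1 covers only part of the range of Theorem 3.2, and an efficient method for the whole range remains to be found. Also open are the exact band threshold for general $n$ and the design of kernels that keep the recovery well conditioned.
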